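# Empirical likelihood for marginal analysis of longitudinal data with dropout when the weights have infinite variance

Claude

*Autonomous unpublished manuscript*

**Summary.** Weighted generalized estimating equations (WGEE) correct for dropout by inverse probability weighting. Chen et al. (2019) built an empirical likelihood on these equations and obtained a normal limit for its maximizer and a chi-squared limit for its ratio. Their theorem needs a finite variance, which can fail when a dropout predictor has an exponential tail. We extend the theorem to infinite variance. Under a growth condition on the tails, the ratio stays bounded in probability and the profile version of their Bayesian criterion is consistent. For log-concave predictors the condition holds at every value of the dropout coefficients. With moments of order 4/3, or with comparable tails in all directions, we obtain an expansion of the estimator and identify its limit laws and those of the ratio. Parameters identified by finite-variance combinations of the equations keep their normal and chi-squared limits. In contrast, the criterion computed from WGEE plug-in estimators can select the true model with probability tending to zero.

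**Key words:** Empirical likelihood; Heavy tails; Longitudinal data; Missing at random; Model selection; Positivity; Weighted generalized estimating equation.

## 1. Introduction

Subjects often leave a longitudinal study for reasons related to their observed history. The WGEE method of Robins et al. (1995) removes the resulting bias by dividing each observed contribution by its probability of being observed. The usual theory bounds these probabilities away from zero, a requirement called positivity, or at least gives the weighted equations a finite variance. A logistic dropout model with an unbounded predictor need not satisfy either requirement. Khan and Tamer (2010) showed that root-$n$ estimation may then be impossible. Ma and Wang (2020) and Heiler and Kazak (2021) studied stable limits and resampling for weighted means, and Liu and Fan (2023) proposed replacing the weights.

Chen et al. (2019) combined WGEE with empirical likelihood to select the mean and correlation structures jointly, through the criteria JEAIC and JEBIC. Their main theorem follows the theory of Qin and Lawless (1994). Chen et al. (2022) later proved selection consistency and a weighted chi-squared limit for plug-in estimators, assuming third moments. Other extensions let the dimension grow (Leng and Tang, 2012; Chang et al., 2015). All of these results assume finite variances.

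Less is known without a variance. For a scalar mean, Cheng et al. (2017) obtained the chi-squared limit in the domain of attraction of the normal law, and Peng (2004) treated heavier tails by modelling them. Hjort et al. (2009, Section 6.1) gave an example of a nonquadratic limit. The dropout problem has three further difficulties: 1) the equations are overidentified; 2) the weights are estimated; 3) different combinations of the equations have different tails. To our knowledge, no existing limit theorem for empirical likelihood covers this setting.

We supply such a theorem, which reduces to that of Chen et al. (2019) when the variance is finite. Section 2 gives the conditions and results. Section 3 works out two examples analytically, and Section 4 discusses limitations. The Supporting Information contains the proofs.

## 2. Methodology

### 2.1 Notation

Subjects $i=1,\dots,n$ are independent and identically distributed, and each has $T$ scheduled visits. All dimensions are fixed. The outcome $Y_{ij}$ has modelled mean $\mu_{ij}$ and Pearson residual $e_{ij}$, and the dispersion $\phi$ is known. Let $D_i$ be the derivative of $\mu_i$ with respect to the $L$ coefficients of the full mean structure, and let $V_i$ be the working covariance matrix. A candidate model keeps $p$ coefficients and specifies lag correlations $\rho^c_m$. Its free parameters form $\gamma\in\mathbb R^r$.

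Let $R_{ij}$ indicate that visit $j$ is observed. Dropout is monotone and $R_{i1}=1$. Given the full data and $R_{i,j-1}=1$, visit $j$ is observed with probability $\pi_{ij}(\theta)=\{1+\exp(-\theta'H_{ij})\}^{-1}$, where $\theta\in\mathbb R^q$ and $H_{ij}$ is observed. Put
$$\omega_{ij}=\prod_{l=2}^j\pi_{il},\qquad W_{ij}=R_{ij}/\omega_{ij},\qquad \vartheta=(\gamma,\theta).$$
Bars denote sample means. Functions without an argument are evaluated at the true value $\vartheta_0$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

### 2.2 WGEE and the full estimating equations

The full equations consist of the dropout score $s_i(\theta)=\sum_{j\ge2}R_{i,j-1}(R_{ij}-\pi_{ij})H_{ij}$ and the vector
$$
g_i(\vartheta)=\begin{pmatrix}D_i'V_i^{-1}\operatorname{diag}(W_{ij})(Y_i-\mu_i)\\[2pt]
\big\{\sum_{j>m}W_{ij}e_{i,j-m}e_{ij}-\phi(T-m)\rho_m^c\big\}_{m=1}^{T-1}\end{pmatrix}
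=\sum_{j=1}^TW_{ij}(\theta)a_{ij}(\gamma).
$$
Here $a_{ij}$ depends only on the full data, and the constant term is included in $a_{i1}$. The dimension of $g_i$ is $k=L+T-1$, and $d=k-r$.

Chen et al. (2019) use $T-m-p/n$ in place of $T-m$. This adds a term $b(\gamma)/n$ with $b$ bounded. With $G_i=(g_i+b/n,\ s_i)$, their ratio $R^F$ has the dual form (Owen, 2001)
$$
\ell(\vartheta)=-2\log R^F(\vartheta)=2\sup_\lambda\sum_{i=1}^n\log\{1+\lambda'G_i(\vartheta)\},\tag{1}
$$
where $\log x=-\infty$ for $x\le0$. Let $\hat\vartheta$ be any estimator with $\ell(\hat\vartheta)\le\inf\ell+o_p(1)$. Define
$$
\Gamma=E\,\partial g/\partial\gamma',\qquad \Omega=(Ess')^{-1},\qquad g^*=g-E(gs')\Omega s .
$$

### 2.3 Model selection criteria

#### 2.3.1 Overview of Existing Results

Let $\Sigma=\operatorname{Var}g^*$ be finite. Theorem 1 of Chen et al. (2019) states that, up to $o_p(n^{-1/2})$,
$$
\hat\gamma-\gamma_0=-(\Gamma'\Sigma^{-1}\Gamma)^{-1}\Gamma'\Sigma^{-1}\bar g^*,\qquad \hat\theta-\theta_0=\Omega\bar s.\tag{2}
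$$
It also states that the two estimators are asymptotically normal and independent, and that $\ell(\hat\vartheta)$ has a $\chi^2_d$ limit. Their Theorem 2 gives conditions under which the WGEE estimator is equivalent to $\hat\gamma$. On that basis JEAIC and JEBIC evaluate $\ell$ at the WGEE estimator and add $2$ or $\log n$ per parameter.

#### 2.3.2 Proposed Conditions

We replace the variance by the convex function
$$
\Psi(u)=E\psi(u'g),\qquad \psi(x)=\sqrt{1+x^2}-1\asymp\min(x^2,|x|),
$$
which needs only a first moment.

**(C1)** The dropout model is correct, $E|H_j|^2<\infty$ for each $j$, and $E|g||s|<\infty$. No nonzero linear combination of the entries of $(g,s)$ vanishes almost surely. The parameter space is $\mathcal G\times\mathbb R^q$ with $\mathcal G$ compact. The value $\gamma_0$ is interior and is the only zero of $Eg(\gamma,\theta_0)$, and $\Gamma$ has rank $r$.

**(C2)** For some closed ball $\Theta_0$ centered at $\theta_0$, $g$ is twice continuously differentiable near $\mathcal G\times\Theta_0$. On this set $g$ and its first two derivatives are bounded by a variable $B$, with $EB^\tau<\infty$ for some $\tau\in[1,2)$.

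**(C3)** For some $\kappa\in(0,1]$, we have $\Psi(u/K)\lesssim K^{-1-\kappa}\Psi(u)$ uniformly in $|u|\le1$ and $K\ge1$.

Convexity always gives the bound in (C3) with $\kappa=0$, so the condition asks for any fixed gain in the exponent. It is related to stochastic compactness (Feller, 1967).

Choose invertible matrices $A_n$ such that
$$
n\Psi(A_n'u)\asymp1\quad\text{uniformly in }|u|=1.\tag{3}
$$
The John ellipsoid of the convex body $\{u:n\Psi(u)\le1\}$ provides one choice. This normalization follows ideas of Klass (1980) and Griffin (1986). The matrices enter only the analysis and are never estimated.

**(C4)** The condition number $\varrho_n=\|A_n\|\|A_n^{-1}\|$ is $O(n^{1-1/\tau})$.

Condition (C4) holds automatically if $\tau\ge4/3$, by Lemma 1 below. It also holds for every $\tau$ when $A_n$ can be taken scalar. If $E|g|^2<\infty$, then $\Psi(u)\asymp|u|^2$ near zero, so (C3) and (C4) hold with $A_n=n^{-1/2}I$.

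The next result verifies (C3) without restricting the dropout coefficients.

**Proposition 1.** *Write the full data of a subject as $(F,\zeta)$, with $\zeta\in\mathbb R^l$, and suppose the following.*

1. *Given $F$, $\zeta$ has a log-concave density whose mean, covariance and inverse covariance are bounded uniformly in $F$.*
2. *Each $H_j$ is affine in $\zeta$, and each $a_j(\gamma)$ is a polynomial of degree at most two in $\zeta$. The coefficients are bounded functions of $(F,\gamma)$ with bounded, continuous first and second derivatives in $\gamma$.*

*Then for every $\theta_0$ the moment requirements in (C1) hold, (C2) holds with some $\tau>1$, and (C3) holds.*

With bounded covariates, this includes continuous log-concave outcomes that drive dropout. It also includes binary outcomes with log-concave auxiliary predictors. Some condition of this kind is needed.

**Proposition 2.** *Assume (C1). If $u'g$ is bounded below for a unit vector $u$, and (C3) fails on the ray $\{tu:0<t\le1\}$, then $\ell(\vartheta_0)$ is not bounded in probability.*

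#### 2.3.3 Asymptotic Properties

Let $\hat\xi$ maximize $\sum_i\log(1+\xi'g_i^*)$ subject to $\Gamma'\xi=0$, and put $\hat p_i=1/\{n(1+\hat\xi'g_i^*)\}$. These are the empirical likelihood weights of the $d$ overidentifying equations at the true parameter.

**Theorem 1.** *Under (C1)–(C3),*
$$\ell(\hat\vartheta)=O_p(1),\qquad \hat\theta-\theta_0=O_p(n^{-1/2}),\qquad \hat\gamma-\gamma_0=o_p(n^{1/\tau-1}).$$
*If (C4) also holds, we have the following.*

*(1) The estimators and the ratio satisfy*
$$
nA_n\Big\{\Gamma(\hat\gamma-\gamma_0)+\sum_i\hat p_ig_i^*\Big\}=o_p(1),\qquad
\hat\theta-\theta_0=\Omega\bar s+o_p(n^{-1/2}),
$$
$$
\ell(\hat\vartheta)=-2\sum_i\log(n\hat p_i)+o_p(1).
$$

*(2) Every subsequence has a further subsequence along which the column space of $A_n\Gamma$ converges to a subspace $\mathcal V$, and $\sum_iA_ng_i^*$ converges in law to a centered infinitely divisible vector $Z$. Write $Z$ as the sum of an $N(0,\Sigma)$ vector and the compensated sum of an independent Poisson process $\{x_j\}$ with Lévy measure $\nu$. Put*
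$$
\Lambda(\lambda)=\lambda'Z-\tfrac12\lambda'\Sigma\lambda+\sum_j\{\log(1+\lambda'x_j)-\lambda'x_j\}.
$$
*Almost surely $\Lambda$ has a unique maximizer $\lambda^\circ$ on $\mathcal V^\perp$. Along any sequence with these two convergences,*
$$
\big(nA_n\Gamma(\hat\gamma-\gamma_0),\ \sqrt n(\hat\theta-\theta_0)\big)\xrightarrow{d}\big(-\nabla\Lambda(\lambda^\circ),\ N\big),
$$
*where $N\sim N(0,\Omega)$ is independent of $\Lambda$.*

*(3) Jointly with (2), $\ell(\hat\vartheta)\xrightarrow{d}2\Lambda(\lambda^\circ)$. This limit is $\chi^2_d$ whenever $\nu$ is carried by $\mathcal V$, and in particular when $\nu=0$.*

The function $\exp\Lambda$ is a stochastic exponential, as in the dual likelihood of Mykland (1995). If part (2) holds along the whole sequence, the ratio can be calibrated without knowing $A_n$ or $\nu$. Its distribution over subsamples of size $m$, with $m\to\infty$ and $m/n\to0$, is then consistent at each continuity point of the limit (Politis and Romano, 1994).

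Some parameters need no special calibration. Let $\mathcal L=\{u:E(u'g)^2<\infty\}$ be the space of finite-variance combinations. For $c\in\Gamma'\mathcal L$, let $u_c$ minimize $\operatorname{Var}(u'g^*)$ over $u\in\mathcal L$ with $\Gamma'u=c$.

**Theorem 2.** *Under (C1)–(C4), every $c\in\Gamma'\mathcal L$ satisfies*
$$
c'(\hat\gamma-\gamma_0)=-u_c'\bar g^*+o_p(n^{-1/2}).
$$
*If a matrix $M$ has $r_0$ linearly independent columns in $\Gamma'\mathcal L$, then*
$$
\inf\{\ell(\vartheta):M'\gamma=M'\gamma_0\}-\inf\ell\xrightarrow{d}\chi^2_{r_0}.
$$

Thus empirical likelihood uses the best finite-variance combination without being told which combinations have finite variance. When $\mathcal L=\mathbb R^k$, Theorems 1 and 2 give (2) and the other conclusions of Theorem 1 of Chen et al. (2019).

For selection, call a candidate *correct* if $Eg(\gamma,\theta_0)$ has a zero in its parameter set.

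**Theorem 3.** *Consider finitely many candidates with compact parameter sets for $\gamma$, all satisfying (C2) with the same $\tau>1$. Suppose that one correct candidate has fewer parameters than every other correct candidate, and that it satisfies (C1) and (C3). Let $c_n\to\infty$ with $c_n=O(n^{1-1/\tau})$. Then minimizing $\inf\ell+(r+q)c_n$ selects that candidate with probability tending to one. In particular, the profile version of JEBIC is consistent.*

## 3. Examples

### 3.1 Case 1: binary outcomes with a Laplace dropout predictor

Take binary outcomes and bounded covariates, with
$$\operatorname{logit}\pi_j=\theta_1+\theta_2Y_{j-1}+\theta_3h_j .$$
This is the form of the simulation model of Chen et al. (2019). We let the $h_j$ be standard Laplace variables, independent of each other and of the outcomes and covariates. Assume (C1), uniformly positive definite working correlations, and nonsingularity of $Ea_Ta_T'$. Proposition 1 applies.

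The variance is infinite when $|\theta_3|\ge1$. Suppose $|\theta_3|>1$, and put $\alpha=1+1/|\theta_3|\in(1,2)$. Given the outcomes, $W_T$ is a product of $T-1$ independent factors. The logarithm of factor $j$ has density asymptotic to a constant times $\exp(-\theta_2Y_{j-1}/|\theta_3|)e^{-\alpha t}$ as $t\to\infty$. Convolution gives
$$
P(W_T>x\mid Y)\sim c(Y)x^{-\alpha}(\log x)^{T-2},\qquad c(Y)\propto\exp\Big(-\frac{\theta_2}{|\theta_3|}\sum_{j<T}Y_j\Big).
$$
The earlier weights have tails of smaller order, so $g$ is regularly varying. By Karamata's theorem, (3) holds with $A_n=I/b_n$, where $b_n=\{n(\log n)^{T-2}\}^{1/\alpha}$. Hence (C4) holds, however large $|\theta_3|$ is.

The stable limit theorem now gives the convergence in Theorem 1(2) along the whole sequence. Here $\Sigma=0$, $\mathcal V$ is the column space of $\Gamma$, and
$$
\nu(\cdot)\propto\int_0^\infty E\big[c(Y)1\{ta_T\in\cdot\}\big]t^{-\alpha-1}dt .
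$$
The estimator $\hat\gamma$ converges at rate $b_n/n$, while $\hat\theta$ keeps its normal limit.

### 3.2 Case 2: failure of the plug-in criteria

Let $T=2$, with the identity link and unit variance. The full mean structure has an intercept and a time effect. Let $Y_1,Y_2$ be independent symmetric signs. Fit $\operatorname{logit}\pi_2=\theta_1+\theta_2h$, where $h$ is an independent standard Laplace variable and the true coefficients are $(0,2)$. The weight $W=W_2$ then has tail index $3/2$.

The smallest correct candidate has only an intercept $\beta\in[-1,1]$ and independent errors, so that
$$
g=(e_1+We_2,\ We_2,\ We_1e_2)' .
$$
Conditions (C1)–(C4) hold with $\tau=4/3$. The space $\mathcal L$ is spanned by $(1,-1,0)'$. Theorem 2 gives $\sqrt n\hat\beta\to N(0,1)$ in law, and Theorem 3 applies.

The WGEE estimator is
$$
\tilde\beta=\frac{\sum_iY_{i1}+\sum_i\hat W_iY_{i2}}{n+\sum_i\hat W_i},
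$$
where $\hat W_i$ uses the maximum likelihood estimate of $\theta$. The fitted weights are independent of the outcomes, and $\max_i|\hat W_i/W_i-1|=O_p(n^{-1/2}\log n)$ over subjects with $W_i>0$. Conditioning on the weights therefore shows that $n^{-2/3}\sum_i(\hat W_i-W_i)Y_{i2}=o_p(1)$. It follows that $n^{1/3}\tilde\beta$ has a nondegenerate symmetric stable limit.

In (1), take the multiplier $(\bar Y_1-\tilde\beta)/8$ on the combination $e_1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the plug-in ratio is at least $n(\bar Y_1-\tilde\beta)^2/8$, which is of exact order $n^{1/3}$ in probability.

The saturated candidate has a time effect and a free correlation. Its plug-in ratio is zero with probability tending to one, and it has only two more parameters. Whenever it is among the candidates, plug-in JEAIC and JEBIC select the smallest correct model with probability tending to zero. The finite-variance results of Chen et al. (2019, 2022) for plug-in estimators thus do not extend to this setting.

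## 4. Discussion

The profile empirical likelihood remains usable when the weights have infinite variance. The plug-in shortcut can fail, because a slowly converging estimator is inserted into equations that are measured precisely. This favors profiling when some fitted observation probabilities are very small, despite the extra computation.

The results have three limitations. Without (C4) we prove boundedness, a rate and selection consistency, but no limit law. Proposition 1 does not cover unbounded counts or dropout predictors with tails heavier than exponential, for which (C3) must be checked separately. Finally, all results are pointwise in the distribution, and we have not studied finite-sample performance.

## Supporting information

### Web Appendix A. Preliminary lemmas

Assume (C1)–(C3). We use $\psi(tx)\le t^2\psi(x)$ for $t\ge1$, and $\psi(x+y)\le2\psi(x)+2\psi(y)$.

Given the full data, $W_js$ and $-\partial W_j/\partial\theta$ both have mean $\sum_{l=2}^j(1-\pi_l)H_l$. Hence $E\,\partial g/\partial\theta'=-Egs'$. Also $E\,\partial s/\partial\theta'=-\Omega^{-1}$. Replacing $g$ by $g^*$, with $E(gs')\Omega$ held fixed, leaves $\ell$ unchanged. It makes the mean Jacobian $\operatorname{diag}(\Gamma,-\Omega^{-1})$, and $Eg^*s'=0$. Put
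$$
X_i=(A_ng_i^*,\ n^{-1/2}s_i),\qquad \Lambda_n(\lambda)=\sum_i\log(1+\lambda'X_i),\qquad f_t(x)=\min(|x|,tx^2).
$$

**Lemma 1.** *We have $\|A_n\|=O(n^{-1/2})$ and $\|A_n^{-1}\|=o(n^{1/\tau})$. The sums $\sum X_i$ and $\sum|X_i|^2$ are $O_p(1)$, and $nE(|X_1|;|X_1|>K)\lesssim K^{-\kappa}$ for $K\ge1$. For every $K$,*
$$
\lim_{t\to\infty}\liminf_{n\to\infty}P\Big\{\inf_{|u|=1}\sum_if_t(u'X_i)\ge K\Big\}=1.\tag{A1}
$$
*In particular, $(\sum X_iX_i')^{-1}=O_p(1)$.*

*Proof.* Truncation and the nondegeneracy in (C1) give $\Psi(u)\gtrsim|u|^2$ for $|u|\le1$. Dominated convergence gives $\Psi(u)=o(|u|^\tau)$ as $u\to0$. With (3), these imply the bounds on $A_n$.

In the same way, $E\psi(u'g^*+v's)\gtrsim|u|^2+|v|^2$ for $|(u,v)|\le1$. Since $s$ has finite variance, the inequality for $\psi(x+y)$ then yields
$$E\psi(u'g^*+v's)\asymp\Psi(u)+|v|^2 .$$
By (3) and (C3), uniformly over unit vectors $u$,
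$$
nE\psi(u'X_1/K)\lesssim K^{-1-\kappa},\qquad nE\psi(tu'X_1)\gtrsim t^{1+\kappa}.\tag{A2}
$$
The second bound holds for each $t\ge1$ and all large $n$, with a constant free of $t$. The first gives the tail bound and $nE\min(|X_1|^2,|X_1|)\lesssim1$. Splitting at $|X_i|=1$ and using $EX_i=0$ bounds the two sums.

By (A2) and the tail bound, $nE\min\{f_t(u'X_1),1\}\ge ct^\kappa-C$. For large $t$, Chernoff's inequality therefore gives $\sum f_t(u'X_i)\ge c't^\kappa$ except with probability $\exp(-c''t^\kappa)$. Apply this on a $1/t$-net of the sphere with at most $(3t)^{k+q}$ points. Since
$$|f_t(x)-f_t(y)|\le2t\max(|x|,|y|)|x-y|,$$
passing from the net to the sphere costs at most $2\sum|X_i|^2$. This proves (A1). The last claim follows from $f_t(x)\le tx^2$. ∎

Call a random sequence $\lambda_n$ *admissible* if $\lambda_n=O_p(1)$, all $1+\lambda_n'X_i$ are positive with probability tending to one, and $\max_i(1+\lambda_n'X_i)^{-1}=O_p(1)$. By Lemma 1, such a sequence has a surrounding ball, of radius $\epsilon_n$ with $1/\epsilon_n=O_p(1)$, on which these bounds hold uniformly. On that ball both $\nabla^2\Lambda_n$ and its inverse are $O_p(1)$.

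**Lemma 2.** *Let $h=O_p(1)$. On any sequence of subspaces, $\Lambda_n(\lambda)+\lambda'h$ has a unique maximizer with probability tending to one, and this maximizer is admissible.*

*Proof.* For $x>-1$ we have $x-\log(1+x)\ge c\min(x^2,|x|)$. Hence, for $|u|=1$,
$$
\Lambda_n(tu)+tu'h\le t\Big\{\Big|\sum X_i+h\Big|-c\sum f_t(u'X_i)\Big\}.
$$
By (A1), for large $t$ this is negative for all $u$ with probability close to one. The objective is strictly concave and vanishes at zero, so it has a unique maximizer, of norm less than $t$. The maximum is nonnegative, so at the maximizer
$$\sum_i\{\lambda'X_i-\log(1+\lambda'X_i)\}\le t\Big|\sum X_i+h\Big| .$$
Every summand is nonnegative, which bounds each $1+\lambda'X_i$ from below. ∎

Write $\Lambda_n^*(h)=\sup_\lambda\{\Lambda_n(\lambda)+\lambda'h\}$. Lemma 2 shows that this is $O_p(1)$ when $h=O_p(1)$.

**Lemma 3.** *Suppose random vectors $E_i$ satisfy $\sum E_i=h+o_p(1)$ and $\sum|E_i|^2=o_p(1)$, with $h=O_p(1)$. Then*
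$$\sup_\lambda\sum_i\log\{1+\lambda'(X_i+E_i)\}=\Lambda_n^*(h)+o_p(1).$$

*Proof.* Work on the ball around the maximizer from Lemma 2. With $x=\lambda'X_i$ and $e=\lambda'E_i$,
$$
\log(1+x+e)=\log(1+x)+e-\frac{ex}{1+x}+O\Big\{\frac{e^2}{(1+x)^2}\Big\}.
$$
By Cauchy–Schwarz, the last two terms sum to $o_p(1)$ uniformly on the ball. The perturbed objective is thus uniformly close to $\Lambda_n(\lambda)+\lambda'h$, which is strongly concave there and is maximized at the center. With probability tending to one, the perturbed objective has a maximum inside the ball. By concavity this maximum is global. ∎

Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Call $\xi=A_n'\lambda$ admissible if $(\lambda,0)$ is admissible.

**Lemma 4.** *We have $\sqrt n(I-\Pi)A_n'\to0$. If $\xi$ is admissible and $f_i$ is a fixed square-integrable function of subject $i$, then*
$$
\frac1{\sqrt n}\sum_i\frac{f_i}{1+\xi'g_i^*}=\sqrt n\,\bar f-E(f\,\Pi g^*)'\sqrt n\,\xi+o_p(1).\tag{A3}
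$$

*Proof.* Let $w$ be a limit point of $\sqrt nA_n'u_n$ with $|u_n|=1$. Fatou's lemma and (3) give $E(w'g)^2<\infty$. This proves the first claim.

Put $y_i=\xi'g_i^*$ and $f^K=f\,1\{|f|+|g^*|\le K\}$. Since $\sum y_i^2/(1+y_i)^2=O_p(1)$, replacing $f$ by $f^K$ changes $n^{-1/2}\sum f_iy_i/(1+y_i)$ by at most
$$O_p(1)\Big\{n^{-1}\sum(f_i-f_i^K)^2\Big\}^{1/2}.$$
For fixed $K$, the law of large numbers and the first claim show that the truncated sum equals
$$E(f^Kg^*)'\sqrt n\,\xi+o_p(1)=E(f^K\Pi g^*)'\sqrt n\,\xi+o_p(1).$$
Let $K\to\infty$. ∎

### Web Appendix B. Proof of Theorem 1

**Step 1: boundedness and rates.** At $\vartheta_0$, apply Lemma 3 with $E_i=(A_nb/n,0)$ and $h=0$. This gives $\ell(\vartheta_0)=O_p(1)$, and hence $\ell(\hat\vartheta)=O_p(1)$.

As in Newey and Smith (2004), we localize with test multipliers. Whenever $\max_i|\lambda'G_i(\vartheta)|\le1/2$,
$$
\tfrac12\ell(\vartheta)\ge\sum_i\lambda'G_i(\vartheta)-\sum_i\{\lambda'G_i(\vartheta)\}^2.\tag{A4}
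$$
For all $\theta$ we have $|s_i(\theta)|\le\sum_j|H_{ij}|$, which is square integrable. A multiplier of length $n^{-1/2}$ in the direction of $\bar s(\theta)$ therefore gives
$$
\tfrac12\ell(\vartheta)\ge\sqrt n|\bar s(\theta)|-O_p(1),\tag{A5}
$$
uniformly in $\vartheta$. The dropout log-likelihood is concave, with a nonsingular limiting Hessian at $\theta_0$. So, with probability tending to one, $|\bar s(\theta)-\bar s(\theta_0)|\gtrsim\min(|\theta-\theta_0|,1)$ for all $\theta$. Thus $\hat\theta-\theta_0=O_p(n^{-1/2})$.

Put $\delta_n=n^{1/\tau-1}$. By the Marcinkiewicz–Zygmund law, centered means of variables bounded by $B$ are $o_p(\delta_n)$, and $(\sum B_i^2)^{1/2}=o_p(n\delta_n)$. For each fixed $K$, a multiplier of length $Kn^{-1/\tau}$ in the direction of $\bar g(\vartheta)$ gives
$$
\tfrac12\ell(\vartheta)\ge K|\bar g(\vartheta)|/\delta_n-o_p(1),\tag{A6}
$$
uniformly on $\mathcal G\times\Theta_0$. Since $K$ is arbitrary, $\bar g(\hat\vartheta)=o_p(\delta_n)$. The uniform law of large numbers and (C1) give consistency. Expanding $\bar g$ and using the rank of $\Gamma$ gives $\hat\gamma-\gamma_0=o_p(\delta_n)$.

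**Step 2: linearization.** Now assume (C4). Consider any random $\vartheta$ with $\gamma-\gamma_0=o_p(\delta_n)$ and $\theta-\theta_0=O_p(n^{-1/2})$. Put
$$
h(\vartheta)=\big(nA_n\Gamma(\gamma-\gamma_0),\ -\sqrt n\,\Omega^{-1}(\theta-\theta_0)\big).
$$
Write the transformed and normalized $G_i(\vartheta)$ as $X_i+E_i$. We claim that
$$
\sum E_i=h+o_p(1+|h|),\qquad \sum|E_i|^2=o_p(1+|h|^2).\tag{A7}
$$
Along the segment from $\vartheta_0$ to $\vartheta$, the sample Jacobian of $g$ differs from its mean at $\vartheta_0$ by $o_p(\delta_n)$. This follows from the Marcinkiewicz–Zygmund law at $\vartheta_0$ and the bound on second derivatives. Also,
$$n\|A_n\|\,|\vartheta-\vartheta_0|\lesssim\varrho_n|h|+O_p(1).$$
The error that $g$ contributes to $\sum E_i$ is therefore $\{\varrho_n|h|+O_p(1)\}o_p(\delta_n)$. Its contribution to $(\sum|E_i|^2)^{1/2}$ is at most a constant times $\|A_n\||\vartheta-\vartheta_0|(\sum B_i^2)^{1/2}$, which has the same order. By (C4), both are $o_p(1+|h|)$.

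The Jacobian of $s$ is continuous and has an integrable envelope. So the corresponding errors from $s$ are $o_p(1)$, in both blocks, because $\sqrt nA_n$ is bounded. The term $b/n$ is negligible. This proves (A7).

Let $\hat h=h(\hat\vartheta)$. On the event $|\hat h|\ge K'$, use $\lambda=K\hat h/|\hat h|^2$ in the normalized form of (A4). For $K'$ much larger than $K$, this multiplier is allowed with probability close to one, and
$$\tfrac12\ell(\hat\vartheta)\ge K-O_p(1)\{K/K'+(K/K')^2\}-o_p(1).$$
The $O_p(1)$ term does not depend on $K$ or $K'$. Since $\ell(\hat\vartheta)=O_p(1)$, taking first $K$ and then $K'$ large shows that $\hat h=O_p(1)$.

**Step 3: part (1).** Let $\mathcal V_n$ be the range of the linear map $\vartheta-\vartheta_0\mapsto h$. Let $\hat\lambda$ maximize $\Lambda_n$ on $\mathcal V_n^\perp$. Then $\hat\lambda=((A_n')^{-1}\hat\xi,0)$, and it is admissible by Lemma 2. Stationarity gives
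$$
h_n:=-\nabla\Lambda_n(\hat\lambda)=-\Big(nA_n\sum\hat p_ig_i^*,\ \sqrt n\sum\hat p_is_i\Big)\in\mathcal V_n .
$$
Lemma 1 and admissibility give $h_n=O_p(1)$. Moreover, $\Lambda_n^*(h_n)=\Lambda_n(\hat\lambda)$. For $h\in\mathcal V_n$ and $|\delta|\le\epsilon_n$, evaluation at $\hat\lambda+\delta$ gives
$$
\Lambda_n^*(h)\ge\Lambda_n(\hat\lambda)+\delta'(h-h_n)-O_p(1)|\delta|^2.\tag{A8}
$$

Define $\vartheta_n$ by $h(\vartheta_n)=h_n$. By the bound on $A_n^{-1}$, Step 2 applies to $\vartheta_n$. Lemma 3 now yields
$$
2\Lambda_n^*(\hat h)=\ell(\hat\vartheta)+o_p(1)\le\ell(\vartheta_n)+o_p(1)=2\Lambda_n(\hat\lambda)+o_p(1).
$$
Choosing $\delta$ in the direction of $\hat h-h_n$ in (A8) shows that $\hat h-h_n=o_p(1)$. It also shows that $\ell(\hat\vartheta)=2\Lambda_n(\hat\lambda)+o_p(1)$. Finally, (A3) and $Eg^*s'=0$ give $\sum\hat p_is_i=\bar s+o_p(n^{-1/2})$. This proves part (1).

**Step 4: parts (2) and (3).** By Lemma 1, the sums $\sum X_i$ are uniformly integrable. The array is infinitesimal, so their subsequential limits are centered and infinitely divisible. The subspaces have convergent subsequences by compactness.

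The classical criterion for such arrays (Kallenberg, 2002, Chapter 15) says that $nP(X_1\in\cdot)$ converges to the Lévy measure away from zero. It also says that, at continuity radii $\epsilon$, $nE(X_1X_1';|X_1|\le\epsilon)$ converges to the Gaussian covariance plus the truncated second moment of that measure.

The score block has no jumps in the limit, because $s$ has finite variance. To find its Gaussian covariance with the first block, truncate $s$ to $s^K$ as in Lemma 4. The remainder contributes $O\{(E|s-s^K|^2)^{1/2}\}$. The truncated part contributes $\sqrt nA_nE\{\Pi g^*(s^K)'\}+o(1)$. Both vanish as $K\to\infty$. The two blocks are therefore independent in the limit.

Now restrict attention to the first block, and split its terms at a continuity radius $\epsilon$. The large terms converge to the Poisson points, asymptotically independently of the sum of the small terms. The sum of $X_iX_i'$ over the small terms has variance $O(\epsilon^2)$. Letting $\epsilon\to0$ gives joint convergence of $\sum X_i$, $\sum X_iX_i'$ and the point process to $Z$, $\Sigma+\sum x_jx_j'$ and $\{x_j\}$.

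Use a Skorokhod representation to make this convergence almost sure. Since $\log(1+x)=x-x^2/2+O(|x|^3)$ near zero, $\Lambda_n$ and its gradient converge locally uniformly to $\Lambda$ and its gradient on the open set
$$\mathcal D=\{\lambda:1+\lambda'x_j>0\text{ for all }j\}.$$
By Lemma 1, $\Sigma+\sum x_jx_j'$ is positive definite almost surely, so $\Lambda$ is strictly concave. Admissibility implies that $\hat\lambda$ almost surely has a limit point in $\mathcal D\cap\mathcal V^\perp$. That point is stationary for $\Lambda$ on $\mathcal V^\perp$, and hence is its unique maximizer. Concavity then gives convergence of the whole sequence $\hat\lambda$, and part (1) gives the stated limits.

If $\nu$ is carried by $\mathcal V$, then on $\mathcal V^\perp$ we have $\Lambda(\lambda)=\lambda'Z-\lambda'\Sigma\lambda/2$, and the projection of $Z$ is nondegenerate normal. Twice the maximum is then $\chi^2_d$. ∎

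### Web Appendix C. Proofs of Theorems 2 and 3

**Theorem 2.** Put $z=\sqrt n\,\Pi\bar g^*$ and $\Sigma_L=\operatorname{Var}(\Pi g^*)$. Define
$$\mathcal Q(v)=v'z-\tfrac12v'\Sigma_Lv,\qquad \mathcal M(\xi)=\sum_i\log(1+\xi'g_i^*).$$
For a fixed subspace $\mathcal N$, let $\xi_{\mathcal N}$ maximize $\mathcal M$ on $\mathcal N$, and let $v_{\mathcal N}$ maximize $\mathcal Q$ on $\mathcal N\cap\mathcal L$.

By Lemma 4, $\sqrt n\,\xi_{\mathcal N}$ is within $o_p(1)$ of $\mathcal L$, and hence of $\mathcal N\cap\mathcal L$. Stationarity in the directions $\mathcal N\cap\mathcal L$, together with (A3), gives
$$
\sqrt n\,\xi_{\mathcal N}=v_{\mathcal N}+o_p(1).\tag{A9}
$$

Take $\mathcal N=\ker\Gamma'$. For $u\in\mathcal L$ we have $n\Psi(u/\sqrt n)=O(1)$, so $|(A_n')^{-1}u|=O(\sqrt n)$. Theorem 1(1), (A3) and (A9) give
$$
\sqrt n\,c'(\hat\gamma-\gamma_0)=-u_c'(z-\Sigma_Lv_{\mathcal N})+o_p(1).
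$$
The minimizing property of $u_c$ makes it $\Sigma_L$-orthogonal to $\mathcal N\cap\mathcal L$. This proves the expansion.

Next let $\xi$ be admissible, and let $v\in\mathcal L$ be $O_p(1)$. Since $\max_i|v'g_i^*|=o_p(\sqrt n)$, the segment from $\xi$ to $\xi+v/\sqrt n$ is admissible. The proof of (A3) is uniform on this segment, and integrating gives
$$
\mathcal M(\xi+v/\sqrt n)-\mathcal M(\xi)=\mathcal Q(\sqrt n\,\Pi\xi+v)-\mathcal Q(\sqrt n\,\Pi\xi)+o_p(1).\tag{A10}
$$

Choose $U$ with columns in $\mathcal L$ and $\Gamma'U=M$. Put $\mathcal N_0=\mathcal N\oplus\operatorname{col}(U)$. Theorem 1 applies also to the restricted model, so the statistic equals
$$2\{\mathcal M(\xi_{\mathcal N_0})-\mathcal M(\xi_{\mathcal N})\}+o_p(1).$$
Shifting $\xi_{\mathcal N}$ by $(v_{\mathcal N_0}-v_{\mathcal N})/\sqrt n$ gives a point of $\mathcal N_0$. By (A10), the statistic is at least $2\{\mathcal Q(v_{\mathcal N_0})-\mathcal Q(v_{\mathcal N})\}+o_p(1)$.

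For the reverse inequality, remove the $\operatorname{col}(U)$ component of $\xi_{\mathcal N_0}$. Then shift within $\mathcal N\cap\mathcal L$ to reach a point $\xi\in\mathcal N$ with $\sqrt n\,\xi=v_{\mathcal N}+o_p(1)$. By (A9), both shifts are $O_p(n^{-1/2})$, so (A10) gives the matching upper bound.

The spaces $\mathcal N\cap\mathcal L\subset\mathcal N_0\cap\mathcal L$ differ in dimension by $r_0$. The central limit theorem for $z$ gives the $\chi^2_{r_0}$ limit. ∎

**Theorem 3.** The smallest correct candidate has $\inf\ell=O_p(1)$. It beats every other correct candidate, because $\ell\ge0$ and $c_n\to\infty$.

For an incorrect candidate, $|Eg|$ is bounded away from zero on $\mathcal G\times\Theta_0$ after shrinking $\Theta_0$. On this set, (A6) and the uniform law of large numbers give $\inf\ell/n^{1-1/\tau}\to\infty$ in probability. For $\theta\notin\Theta_0$, (A5) gives $\ell\gtrsim\sqrt n$ with probability tending to one. Both bounds dominate the penalty. ∎

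### Web Appendix D. Proofs of Propositions 1 and 2

**Proposition 1.** Condition on $F$ and standardize $\zeta$. All constants below are uniform in $F$. A standardized log-concave density $f$ is bounded below near zero and satisfies $f(z)\le Ce^{-c|z|}$, with constants depending only on $l$ (Kim and Samworth, 2016, Theorem 2). Concavity of $\log f$ then gives $t_0\ge1$ such that, for unit vectors $e$,
$$
f(te)\le e^{-c(t-t')}f(t'e)\qquad(t\ge t'\ge t_0).\tag{A11}
$$

If $\Theta_0$ has radius $\epsilon$, we may take $B=C(1+|\zeta|)^4e^{C\epsilon|\zeta|}\sum_jW_j$. Given the full data, $W_j^\tau$ has mean $\omega_j^{1-\tau}\lesssim e^{C(\tau-1)|\zeta|}$. The moment claims follow when $\epsilon$ and $\tau-1$ are small.

For (C3), put $\tilde a_j=\sum_{m\ge j}a_m$ and write
$$g=\tilde a_1+\sum_{j\ge2}(W_j-W_{j-1})\tilde a_j .$$
Given the full data, the partial sums form a martingale. Jensen's inequality and the inequality for $\psi(x+y)$ show that $\Psi(u)$ is comparable to the sum of the expectations of $\psi$ over the $T$ projected terms.

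The nonzero values of $|W_j-W_{j-1}|$ are $(1-\pi_j)/\omega_j$ and $1/\omega_{j-1}$. Each value times its probability equals $1-\pi_j$. Thus $\Psi(u)$ is comparable to a finite sum of expectations of
$$
I(P)=\int w\min(vP^2,|P|)\,f\,dz .
$$
Here $P=u'\tilde a_j$ is a quadratic polynomial with bounded coefficients. Either $w=v=1$, or $w=1-\pi_j$ and $v$ is one of the two values above. The functions $\log w$ and $\log v$ are Lipschitz and bounded at zero. Also $w(t'e)\gtrsim w(te)$ for $0\le t'\le t$, because $w$ is monotone on each ray and lies in $(0,1]$.

It suffices to prove
$$
KI(P/K)=\int w\min(vP^2/K,|P|)f\,dz\lesssim K^{-\kappa}I(P).\tag{A12}
$$
Put $h=t_0+\epsilon\log K$, with $\epsilon$ a small constant. On $|z|\le3h$ we have $v\lesssim K^{1/2}$. This region contributes at most $CK^{-1/2}\|P\|^2$, where $\|P\|$ is the norm of the coefficients. Integrating over a small ball about zero shows that $\|P\|^2\lesssim I(P)$.

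Now take $z=te$ with $t>3h$, and let $z'=(t-y)e$ with $y\in[h,2h]$. Then
$$
f(z')\ge e^{ch}f(z),\qquad w(z')\gtrsim w(z),\qquad v(z')\gtrsim v(z)/K,\qquad (t-y)^{l-1}\gtrsim t^{l-1}.
$$
By the Remez inequality for quadratics, $|P(z')|\gtrsim|P(z)|$ for at least half of these $y$. In polar coordinates, the integrand in (A12) at $z$ is therefore at most $Ce^{-ch}$ times the average over $y$ of the integrand of $I(P)$ at $z'$. Integration bounds the contribution of $|z|>3h$ by $Ce^{-ch}I(P)\lesssim K^{-c\epsilon}I(P)$. This proves (A12), and averaging over $F$ proves (C3). ∎

**Proposition 2.** Put $X=u'g$. Since $x\psi'(x)-\psi(x)\asymp\min(x^2,1)$,
$$
\frac{d\log\Psi(tu)}{d\log t}-1\asymp\frac{E\min(t^2X^2,1)}{\Psi(tu)}.
$$
If the right side were bounded away from zero on $(0,1]$, integration would give (C3) on the ray. It therefore tends to zero along a sequence $t\to0$.

Along this sequence take $n=\lceil1/\Psi(tu)\rceil$. Then $nE\min(t^2X^2,1)\to0$, so $\sum_i(tu'g_i)^2=o_p(1)$. Also $nE(|tX|;|tX|>1)\ge c>0$ eventually, and only positive values contribute because $X$ is bounded below. Since $EX=0$, truncation and Chebyshev's inequality give $\sum_itu'g_i\le-c+o_p(1)$.

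The multiplier $-Ktu$ in (A4) yields $\ell(\vartheta_0)/2\ge Kc-o_p(1)$ for every $K$. ∎

## References

Chang, J., Chen, S. X., and Chen, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *Journal of Econometrics* 185, 283–304.

Chen, C., Shen, B., Zhang, L., Xue, Y., and Wang, M. (2019). Empirical-likelihood-based criteria for model selection on marginal analysis of longitudinal data with dropout missingness. *Biometrics* 75. arXiv:1804.07430.

Chen, C., Wang, M., Wu, R., and Li, R. (2022). A robust consistent information criterion for model selection based on empirical likelihood. *Statistica Sinica* 32. arXiv:2006.13281.

Cheng, C., Liu, Y., and Liu, Z. (2017). Empirical likelihood ratio under infinite second moment. *Communications in Statistics – Theory and Methods* 46.

Feller, W. (1967). On regular variation and local limit theorems. *Proceedings of the Fifth Berkeley Symposium*, Vol. II.

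Griffin, P. S. (1986). Matrix normalized sums of independent identically distributed random vectors. *Annals of Probability* 14, 224–246.

Heiler, P. and Kazak, E. (2021). Valid inference for treatment effect parameters under irregular identification and many extreme propensity scores. *Journal of Econometrics* 222, 1083–1108.

Hjort, N. L., McKeague, I. W., and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics* 37, 1079–1111.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edition. Springer.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Annals of Statistics* 44, 2756–2779.

Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Annals of Probability* 8, 350–367.

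Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* 99, 703–716.

Liu, Y. and Fan, Y. (2023). Biased-sample empirical likelihood weighting for missing data problems: an alternative to inverse probability weighting. *Journal of the Royal Statistical Society B* 85. arXiv:2111.12955.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 1851–1860.

Mykland, P. A. (1995). Dual likelihood. *Annals of Statistics* 23, 396–421.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Annals of Statistics* 32, 1192–1214.

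Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics* 22, 2031–2050.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Annals of Statistics* 22, 300–325.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *Journal of the American Statistical Association* 90, 106–121.
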